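# The Codimension of Sharp Minima in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and von Brecht proved that, for generic data, a local minimum of positive hinge loss in a fully connected leaky ReLU network places at least one nonlinearity at its kink. We raise this number from one to $m+1$, where $m$ is the smallest of the input dimension and the hidden widths. These minima form a set of codimension at least $m+1$, and on a dense subset of them the loss grows linearly in every direction of an $(m+1)$-dimensional subspace. The number $m+1$ is optimal for every depth and all widths. The theorem also covers the absolute error, and it extends to plain ReLUs once width is replaced by the number of active neurons.

## 1. Introduction

Training a ReLU network means minimizing a function that is neither convex nor smooth. Since the non-smooth points form a null set, it is tempting to ignore them. Laurent and von Brecht (2018a) showed that for the hinge loss this discards the very minima that can obstruct training. We determine how non-smooth those minima must be.

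Consider a fully connected network with $p$ parameters, input dimension $d$, hidden widths $d_1,\dots,d_L$ and nonlinearity $\sigma_\alpha(t)=\max(t,0)+\alpha\min(t,0)$. A *kink* occurs when, for some data point, the argument of a nonlinearity in the network or in the criterion equals zero. The parameters without kinks split into open *cells*, one for each sign pattern. A cell is *flat* if the loss is constant on it. A local minimum has **type I** if it lies in the closure of a flat cell, and **type II** otherwise.

Laurent and von Brecht proved that type II minima lie outside all cells. For $\alpha>0$ and generic data, they also proved that a local minimum has type II exactly when its loss is positive. Every local minimum of positive loss therefore has at least one kink, and these minima have codimension at least one. Our first result replaces this bound by one that grows with the network. Put $m=\min\{d,d_1,\dots,d_L\}$.

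**Main Result 1.** *Let $0<\alpha\le1$. For almost every choice of inputs, each local minimum of positive loss has at least $m+1$ kinks, and is a limit of local minima at which the loss grows linearly on an $(m+1)$-dimensional subspace. These minima form a set of dimension at most $p-m-1$.*

No relation between the widths and the number of data points is assumed, and the data need not be separable.

**Main Result 2.** *For every depth and all widths, the number $m+1$ is optimal in each of these three statements.*

For plain ReLUs, a data point with positive loss may switch off a whole layer. The bound then depends on how many neurons the point activates.

**Main Result 3.** *Let $\alpha=0$ and $1\le m\le d$. The conclusions of Main Result 1 hold for those local minima at which some data point with positive loss activates at least $m$ neurons in every hidden layer.*

The closest earlier work is Laurent and von Brecht (2018a). We take from it the cells, the two types of minima, and the idea of testing genericity on sums indexed by paths through the network. Their argument varies all weights freely inside an open cell. Ours must vary the weights while holding the kinks in place, and for this we use a theorem of Flanders (1962) on spaces of matrices of bounded rank. Moving between local minima of equal loss is a device from the theory of deep linear networks (Lu and Kawaguchi, 2017; Laurent and von Brecht, 2018b). Hinz (2021) exploits the fact that the absolute error is piecewise affine in each single layer.

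Much of the later literature constructs bad minima by making the network act affinely on the data (Yun et al., 2019; He et al., 2020; Goldblum et al., 2020), and our examples use the same construction. With it, Christof and Kowalczyk (2022) obtain a set of spurious minima of dimension *at least* $p-d-1$ for differentiable criteria. For piecewise linear criteria we prove an *upper* bound on all positive-loss minima of a leaky network, and it equals $p-d-1$ when the widths are at least $d$. For the squared error and under overparametrization, Soudry and Carmon (2016) treat differentiable minima, and Karhadkar et al. (2023) treat most activation patterns. Our results apply to every activation pattern, including the non-smooth ones. To our knowledge, codimension one was the best general bound previously known in our setting. The proofs are collected in the appendix.

## 2. Local Structure of the Loss

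Fix $\alpha\in[0,1]$, inputs $x_1,\dots,x_N\in\mathbb R^d$ and weights $\mu_j>0$. With $d_0=d$ and $x_j^{(0)}=x_j$, the network computes
$$z_j^{(\ell)}=W^{(\ell)}x_j^{(\ell-1)}+b^{(\ell)}\in\mathbb R^{d_\ell}\quad(\ell\le L+1),\qquad x_j^{(\ell)}=\sigma_\alpha(z_j^{(\ell)})\quad(\ell\le L).$$
The vector $\omega\in\mathbb R^p$ collects all weights and biases. The loss is
$$\mathcal L(\omega)=\sum_{j=1}^N\mu_j\sum_{h\in H_j}\psi\big(\tau_{j,h}+\langle h,z_j^{(L+1)}\rangle\big),\tag{1}$$
where, for targets $y_j$, the criterion is one of the following.

- **Binary hinge:** $d_{L+1}=1$, $y_j=\pm1$, $\psi=\sigma_0$, $H_j=\{-y_j\}$ and $\tau=1$.
- **Multiclass hinge:** $\psi=\sigma_0$, $H_j=\{e_r-e_{y_j}:r\ne y_j\}$ and $\tau=1$.
- **Absolute error:** $\psi=|\cdot|$, $H_j=\{e_1,\dots,e_{d_{L+1}}\}$ and $\tau_{j,e_r}=-(y_j)_r$.

### 2.1. Gates, Kinks and Cells

The *gates* of $x_j$ in a hidden layer $\ell$ are the coordinates of $z_j^{(\ell)}$. Its gates in layer $L+1$ are the arguments of $\psi$ in (1). Thus a gate $g$ of $x_j$ in layer $\ell$ is a function of $\omega$ of the form
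$$g=\text{const}+\langle n_g,z_j^{(\ell)}\rangle.$$
For fixed $j$ and $\ell$, the vectors $n_g$ are linearly independent.

A *kink* at $\omega$ is a gate that vanishes at $\omega$. The *signature* of $\omega$ lists the signs, in $\{-1,0,1\}$, of all gates. A cell is the set of parameters with a given signature that has no zero entry.

A data point is *unsolved* if its term in (1) is positive. When $\alpha=0$, a hidden neuron is *live* for $x_j$ if the corresponding gate is strictly positive. When $\alpha>0$, every hidden neuron is live. Both notions depend only on the signature.

### 2.2. Degrees of Sharpness

A kink need not make the loss non-differentiable, since it may occur at a neuron that has no influence on the loss. We therefore also measure non-smoothness on the loss itself.

**Definition 1.** A local minimum $\omega$ is **$k$-sharp** if there are a $k$-dimensional subspace $F\subset\mathbb R^p$ and a constant $c>0$ such that
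$$\mathcal L(\omega+\delta)\ge\mathcal L(\omega)+c\|\delta\|\quad\text{for all small }\delta\in F.$$

The loss is not differentiable at a 1-sharp minimum. Our first observation needs no assumption on the data.

**Theorem 1 (Type II Minima Are Sharp).** *Every type II local minimum is 1-sharp.*

## 3. Codimension Analysis

To go beyond one direction we need a condition on the data. Write $\tilde x_j=(x_j,1)\in\mathbb R^{d+1}$, and define the finite set
$$\mathcal C=\{n\alpha^k:\ n\in\mathbb Z,\ |n|\le d_{L+1},\ k=0,\dots,L\},\qquad 0^0:=1.$$

**Definition 2.** The data are **$m$-generic** if, for every $K\subset[N]$ with $|K|\le m$ and all coefficients $c_j\in\mathcal C$ $(j\notin K)$,
$$\sum_{j\notin K}c_j\mu_j\tilde x_j\in\operatorname{span}\{\tilde x_j:j\in K\}\quad\Longrightarrow\quad\text{all }c_j=0.\tag{2}$$

In particular, any $m+1$ or fewer of the $\tilde x_j$ are then linearly independent. The case $K=\emptyset$ is a variant of the condition of Laurent and von Brecht. Our condition is more restrictive than theirs, but it still excludes only a null set.

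**Lemma 1.** *Fix $\alpha$, the $\mu_j$ and $m\le d$. The inputs that are not $m$-generic lie in the zero set of a nonzero polynomial on $(\mathbb R^d)^N$.*

Let $\mathcal B_m$ be the set of local minima at which some unsolved point has at least $m$ live neurons in every hidden layer. This set is semialgebraic, so it has a well-defined dimension.

**Theorem 2 (Codimension of Sharp Minima).** *Let $m\ge1$, let the data be $m$-generic, and let $\omega\in\mathcal B_m$. Then:*

1. *$\omega$ has at least $m+1$ kinks;*
2. *$\omega$ is a limit of $(m+1)$-sharp local minima with the same loss;*
3. *$\omega$ has type II, and so is itself 1-sharp.*

*Moreover, $\dim\mathcal B_m\le p-m-1$.*

The proof runs as follows. Suppose the kinks impose at most $m$ independent conditions. The biases absorb at least one of them. Each weight matrix after the first can then move in a subspace of codimension less than $m$ without leaving the set of local minima. That is too few conditions to constrain all of its live columns. The stationarity relation in the first layer therefore passes through some neuron to the next layer, and so on to the output. There it becomes a relation forbidden by (2).

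**Leaky Networks ($\alpha>0$).** All neurons are live, and we obtain Main Result 1.

**Corollary 1.** *Let $\alpha>0$ and $m=\min\{d_0,\dots,d_L\}$, and let the data be $m$-generic. Then Theorem 2 applies to the set of all local minima of positive loss.*

**ReLU Networks ($\alpha=0$).** Here Theorem 2 gives Main Result 3. It also shows that a minimum with few kinks must nearly ignore its unsolved points.

**Corollary 2.** *Let $\alpha=0$ and let the data be $d$-generic. At a local minimum with $\kappa\le d$ kinks, each unsolved point has at most $\max(\kappa-1,0)$ live neurons in some hidden layer. At a type I minimum, each unsolved point has no live neuron in some hidden layer.*

Laurent and von Brecht (2018a, Theorem 6) describe dead data points at all Clarke critical points, for one hidden layer, two classes and separable data. Corollary 2 is a counterpart for local minima at any depth, with any number of classes and without separability.

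## 4. Optimality and Exact Dimension

Each of the three bounds in Corollary 1 is attained, whatever the depth and widths.

**Theorem 3 (Optimality).** *Fix $d_0,\dots,d_L$ and $\alpha\in[0,1]$, and let $m=\min\{d_0,\dots,d_L\}$. For the binary hinge loss there are $d$-generic data and a manifold of dimension $p-m-1$ contained in $\mathcal B_m$. Each point of this manifold has exactly $m+1$ kinks, and none is $(m+2)$-sharp. If $\alpha<1$ and $d\ge2$, these minima are not global.*

When no hidden layer is narrower than the input, the dimension bound is attained for all generic data that an affine function cannot fit.

**Theorem 4 (Exact Dimension).** *Let $\alpha>0$ and $d_1,\dots,d_L\ge d$. Use the binary hinge loss or the absolute error with scalar output. If the data are $d$-generic and no affine function has zero loss, then the local minima of positive loss form a set of dimension exactly $p-d-1$.*

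The passage to a limit in part 2 of Theorem 2 is also necessary. The appendix gives, for every $m$, a point of $\mathcal B_m$ that is not 2-sharp.

## 5. Conclusion

For generic data, the narrowest layer of a leaky network determines how non-smooth a local minimum of positive loss must be. Such a minimum needs more kinks than that layer has units, and nothing larger can be guaranteed. For plain ReLUs the same rule holds for the part of the network that an unsolved point activates.

These results describe the minima themselves and give no bound on their basins of attraction. The proof of Theorem 2 also treats the columns of a weight matrix as independent variables, so it does not cover convolutional layers.

# Appendix: Proofs

Statements and equations that appear only here are numbered from 100. The phrase "above layer $\ell$" refers to layers $\ell+1,\dots,L+1$.

## Proofs for Section 2: Local Structure of the Loss

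Fix a signature $s$. Put $\lambda_{j,k}^{(\ell)}=1$ if $s$ gives the $k$th coordinate of $z_j^{(\ell)}$ a positive sign, and $\lambda_{j,k}^{(\ell)}=\alpha$ otherwise. The *frozen network* replaces $\sigma_\alpha$ by the matrices $\Lambda_j^{(\ell)}=\operatorname{diag}(\lambda_{j,k}^{(\ell)})_k$. Its gates $\bar g$, pre-activations $\bar z$ and features $\bar x$ are polynomials on all of $\mathbb R^p$.

Freeze the criterion in the same way. Let $\varepsilon_{j,h}\in\{-1,0,1\}$ be the slope of $\psi$ prescribed by $s$, taken to be $0$ at a kink. The frozen loss is
$$P=\sum_{j,h}\mu_j\varepsilon_{j,h}\tau_{j,h}+\sum_j\langle\nu_j,\bar z_j^{(L+1)}\rangle,\qquad \nu_j:=\mu_j\sum_{h\in H_j}\varepsilon_{j,h}h.$$

**Lemma 100.** *Suppose $\omega$ has signature $s$. Then $\bar g(\omega)=g(\omega)$ for all gates, and $P(\omega)=\mathcal L(\omega)$. If $\omega'$ is close enough to $\omega$ and $\bar g(\omega')=0$ for all kinks $g$ of $s$, then $\omega'$ also has signature $s$.*

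*Proof.* The first claim follows from the definitions. For the second, all frozen gates at $\omega'$ have the signs prescribed by $s$: the kinks by hypothesis, and the others by continuity. If the true and frozen features at $\omega'$ agree in layer $\ell-1$, then the gates agree in layer $\ell$. Since these have the prescribed signs, the features agree in layer $\ell$ too. Induction on $\ell$ finishes the proof. ∎

**Proof of Theorem 1.** We first recall the argument of Laurent and von Brecht (2018a, Corollary 1). On a cell, $\mathcal L$ equals a polynomial $P$ that is affine in each coordinate, hence harmonic. If the cell contains a local minimum, the maximum principle makes $P$ constant, so the cell is flat.

Let $\omega$ have type II, and let $B$ be the subspace of bias coordinates. On $\omega+B$ the gates and the loss are continuous and piecewise affine. Their increments from $\omega$ are therefore positively homogeneous in a small ball.

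A gate $g$ in layer $\ell$ increases strictly when $b^{(\ell)}$ moves in the direction $n_g$. By Fubini's theorem, its zero set is null in $\omega+B$. So we can choose a small $\delta\in B\setminus\{0\}$ such that neither $\omega+\delta$ nor $\omega-\delta$ has a kink. Each of the segments $\{\omega\pm t\delta:0<t\le1\}$ then lies in one cell, and
$$\mathcal L(\omega\pm t\delta)=\mathcal L(\omega)+c_\pm t,\qquad c_\pm\ge0.$$
If $c_+$ or $c_-$ were zero, the corresponding cell would contain a local minimum. It would be flat, and $\omega$ would have type I. Hence both constants are positive. ∎

## Proofs for Section 3: Codimension Analysis

**Proof of Lemma 1.** Fix $K$ and coefficients with $c_i\ne0$ for some $i\notin K$, and put $w=\sum_{j\notin K}c_j\mu_j\tilde x_j$. If $w\in V:=\operatorname{span}\{\tilde x_j:j\in K\}$, then the Gram determinant of $w$ and the $\tilde x_j$ $(j\in K)$ vanishes.

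This determinant is a nonzero polynomial. To see this, choose the $x_j$ $(j\in K)$ affinely independent. As $x_i$ varies, $w$ sweeps out a hyperplane on which the last coordinate is constant. The only proper subspace that can contain such a hyperplane is $\mathbb R^d\times\{0\}$. The space $V$ is proper and differs from $\mathbb R^d\times\{0\}$, so some $x_i$ gives $w\notin V$. Now multiply these polynomials over the finitely many choices of $K$ and $(c_j)$. ∎

The proof of Theorem 2 uses four auxiliary lemmas. A *patch* is a nonempty set of the form
$$M=\{\omega\in U:\mathcal L(\omega)=\textstyle\inf_U\mathcal L\},\qquad U\text{ open},$$
on which the signature is constant. Its points are local minima. A nonempty intersection of a patch with an open set is again a patch. On a patch we always freeze the network at the common signature.

**Lemma 101.** *Every neighborhood of a local minimum $\omega_0$ contains a patch on which the loss equals $\mathcal L(\omega_0)$.*

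*Proof.* Take a small open set $U_0\ni\omega_0$ on which $\mathcal L\ge\mathcal L(\omega_0)$. Among the minimizers of $\mathcal L$ in $U_0$, choose $\omega_1$ with the fewest kinks. Let $U\subset U_0$ be an open neighborhood of $\omega_1$ on which the nonzero gates of $\omega_1$ keep their signs. The kinks of any minimizer in $U$ form a subset of those of $\omega_1$. By minimality the two sets are equal. ∎

Let $0\le\ell\le L$ and $A\subset[d_\ell]$, with $A=[d]$ if $\ell=0$. The *block* $E(\ell,A)\subset\mathbb R^p$ is the subspace spanned by the following coordinates:

- the columns of $W^{(\ell+1)}$ indexed by $A$;
- the biases $b_k^{(\ell)}$ with $k\in[d_\ell]\setminus A$;
- all biases above layer $\ell$.

Write $E(\ell)=E(\ell,[d_\ell])$. Along a block, the features that multiply the varying columns stay fixed. Hence on any translate of a block, $P$ and all $\bar g$ are affine, and $\mathcal L$ is continuous and piecewise affine.

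For a point $\omega$ of a patch and a block $E$, put
$$T_E(\omega)=\{\delta\in E:D\bar g(\omega)\delta=0\text{ for all kinks }g\},\qquad\rho_E(\omega)=\dim E-\dim T_E(\omega).$$

**Lemma 102.** *Let $\omega$ lie in a patch $M$, and let $E$ be a block.*

(a) *For all small $\delta\in T_E(\omega)$ we have $\omega+\delta\in M$. Moreover, $DP(\omega)$ vanishes on $T_E(\omega)$.*

(b) *The point $\omega$ is $\rho_E(\omega)$-sharp.*

*Proof.* (a) The frozen kinks are affine on $\omega+E$, so they vanish on $\omega+T_E(\omega)$. By Lemma 100, $\mathcal L=P$ near $\omega$ on this affine space. An affine function with a local minimum is constant.

(b) Let $F$ be a complement of $T_E(\omega)$ in $E$. Near $0\in F$, the function $\mathcal L(\omega+\delta)-\mathcal L(\omega)$ is continuous, nonnegative and positively homogeneous. If it vanishes at a small $\delta$, then $\omega+\delta\in M$. All frozen kinks then vanish at $\omega+\delta$, so $\delta\in T_E(\omega)\cap F=\{0\}$. Compactness of a small sphere in $F$ gives the constant $c$. ∎

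**Lemma 103 (Biases Absorb Kinks).** *Let $\omega$ lie in a patch.*

(a) *The kinks of a single data point that lie above layer $\ell$ have linearly independent frozen differentials with respect to the biases above layer $\ell$.*

(b) *Let $E=E(\ell,A)$ with $\ell\ge1$, and suppose that $t$ neurons of $[d_\ell]\setminus A$ carry kinks. Let $S\subset\mathbb R^{d_{\ell+1}\times|A|}$ be the projection of $T_E(\omega)$ onto the weight coordinates. Then*
$$\operatorname{codim}S\le\max\{0,\ \rho_E(\omega)-t-1\}.$$

*Proof.* (a) Take a nontrivial linear combination, and let $\ell'$ be the highest layer in which it has a nonzero coefficient. Its gradient with respect to $b^{(\ell')}$ is a nontrivial combination of the independent vectors $n_g$, so it is nonzero.

(b) If no kink lies above layer $\ell$, the weight coordinates are unconstrained and $\operatorname{codim}S=0$. Otherwise let $\rho'$ be the rank of the kink differentials on the bias coordinates of $E$. Rank–nullity gives $\operatorname{codim}S=\rho_E(\omega)-\rho'$. The $t$ neurons contribute the $t$ differentials $db_k^{(\ell)}$. A kink above layer $\ell$ contributes one more independent differential, since it depends on a bias above layer $\ell$. Thus $\rho'\ge t+1$. ∎

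The next lemma is a case of the theorem of Flanders (1962). We include the standard proof over $\mathbb R$.

**Lemma 104.** *Let $1\le k\le n$, and let $\mathcal V$ be a linear space of real $k\times n$ matrices, none of which has rank $k$. Then $\operatorname{codim}\mathcal V\ge n$.*

*Proof.* Let $r<k$ be the largest rank in $\mathcal V$. After changing bases, $J=\left(\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right)\in\mathcal V$. For $X=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)\in\mathcal V$ and small $t$, the matrix $J+tX$ has rank $r$. Its Schur complement $tD-t^2C(I+tA)^{-1}B$ therefore vanishes, which gives $D=0$ and $CB=0$.

The matrices with $A=0$, arbitrary $C$ and $D$, and $B=(C^T\ \ 0)$ form a space of dimension $(k-r)n\ge n$. This space meets $\mathcal V$ only in $0$, because $CC^T=0$ forces $C=0$. ∎

The following statement is the core of the argument.

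**Theorem 100.** *Let $m\ge1$ and let the data be $m$-generic. Let $M$ be a patch on which some unsolved point $x_i$ has at least $m$ live neurons in every hidden layer. Then $\rho_E(\omega)\ge m+1$ for some $\omega\in M$ and some block $E$.*

*Proof.* Suppose instead that
$$\rho_E(\omega)\le m\quad\text{for all }\omega\in M\text{ and all blocks }E.\tag{100}$$

We first fix notation. For a kink $g$ of $x_j$ in layer $\ell$ or above, let $\gamma_g^{(\ell)}$ be the gradient of $\bar g$ with respect to $\bar z_j^{(\ell)}$. Let $\beta_j^{(\ell)}$ be the gradient of $P$ with respect to $\bar z_j^{(\ell)}$. Then $\gamma_g^{(\ell)}=n_g$ in the layer of $g$, $\beta_j^{(L+1)}=\nu_j$, and in lower layers
$$\gamma_g^{(\ell)}=\Lambda_j^{(\ell)}(W^{(\ell+1)})^T\gamma_g^{(\ell+1)},\qquad\beta_j^{(\ell)}=\Lambda_j^{(\ell)}(W^{(\ell+1)})^T\beta_j^{(\ell+1)}.\tag{101}$$
Both $\gamma_g^{(\ell)}$ and $\beta_j^{(\ell)}$ depend only on the weight matrices above layer $\ell$.

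For $a\in\mathbb R^{d_1}$ and $u\in\mathbb R^{d+1}$, let $a\otimes u\in E(0)$ be the direction that adds $au^T$ to $(W^{(1)}\ \ b^{(1)})$. It changes $z_j^{(1)}$ by $\langle u,\tilde x_j\rangle a$.

Since $x_i$ is unsolved, $\psi$ is positive at one of its output gates. The vector $h$ of this gate is $\pm e_r$ or $e_r-e_{y_i}$ for some $r$, and every other vector of $H_i$ has $r$th coordinate zero. Fix this $r$. Then
$$(\nu_i)_r\ne0,\qquad(n_g)_r=0\ \text{ for every kink }g\text{ of }x_i\text{ in layer }L+1.\tag{102}$$

**Step 1: Counting the kinks of $x_i$.** By Lemma 103(a) and (100) for $E(0)$, the point $x_i$ has at most $m$ kinks. We claim that if $\alpha>0$ we may assume it has at most $m-1$.

Suppose that $\alpha>0$, that $x_i$ has exactly $m$ kinks, and that another point $x_j$ has a kink $g$. We show that $\gamma_g^{(1)}\ne0$ somewhere on $M$, by descending from the layer of $g$.

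Assume $\gamma_g^{(\ell+1)}\ne0$ and $\gamma_g^{(\ell)}=0$ at some point of $M$, where $\ell\ge1$. The matrices $\Delta$ with $\Delta^T\gamma_g^{(\ell+1)}=0$ have codimension $d_\ell\ge m$. The space $S$ of Lemma 103(b) for $E(\ell)$ has codimension at most $m-1$, so it contains some $\Delta$ with $\Delta^T\gamma_g^{(\ell+1)}\ne0$. Move slightly along a lift of $\Delta$ to $T_{E(\ell)}$. By Lemma 102(a) we stay in $M$. Since $\Lambda_j^{(\ell)}$ is invertible, (101) now gives $\gamma_g^{(\ell)}\ne0$. This completes the descent.

Choose $u$ with $\langle u,\tilde x_i\rangle=0$ and $\langle u,\tilde x_j\rangle=1$. The direction $\gamma_g^{(1)}\otimes u$ changes $\bar g$ but none of the $m$ independent kinks of $x_i$. Hence $\rho_{E(0)}\ge m+1$, contradicting (100).

So if $\alpha>0$ and $x_i$ has $m$ kinks, no other point has a kink. If all other points were solved, their loss would vanish on a neighborhood of $M$. A small change of $b_r^{(L+1)}$ would then lower $\mathcal L$, which is impossible. Some other point is therefore unsolved and has no kinks. We use it as $x_i$, and choose $r$ again. This proves the claim.

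Let $t_\ell$ and $t_{>\ell}$ be the numbers of kinks of $x_i$ in layer $\ell$ and above layer $\ell$. For $\ell\in[L]$, let $A_\ell$ be the set of neurons of layer $\ell$ that are live for $x_i$ and carry no kink of $x_i$. Then $\lambda_{i,k}^{(\ell)}\ne0$ for $k\in A_\ell$.

If $\alpha=0$, then $|A_\ell|\ge m$. If $\alpha>0$, then $|A_\ell|\ge m-t_\ell>t_{>\ell}$. In both cases
$$|A_\ell|\ge\max\{1,m-t_\ell\},\qquad\text{and either }\ t_{>\ell}<|A_\ell|\ \text{ or }\ t_{>\ell}=m.\tag{103}$$

**Step 2: Choosing a test vector.** Let $K(\omega)$ be the set of $j\ne i$ for which $x_j$ has a kink $g$ with $\gamma_g^{(1)}(\omega)\ne0$. The gradient of such a kink with respect to $(W^{(1)}\ \ b^{(1)})$ is $\gamma_g^{(1)}\tilde x_j^T$. For $m+1$ different indices $j$ these matrices would be independent, because the $\tilde x_j$ are. Hence (100) gives $|K(\omega)|\le m$.

Near a point of $M$ at which $|K(\omega)|$ is largest, the set $K(\omega)$ is constant on $M$. Shrink $M$ so that $K(\omega)=K$ throughout.

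A *path of length $\ell$* is a tuple $\pi=(k_1,\dots,k_\ell)\in A_1\times\dots\times A_\ell$. Put $\lambda_j(\pi)=\lambda_{j,k_1}^{(1)}\cdots\lambda_{j,k_\ell}^{(\ell)}$, with value $1$ for the empty path. For a path of length $L$, define
$$w_\pi=\sum_j\lambda_j(\pi)(\nu_j)_r\,\tilde x_j.$$
The coefficient of $\tilde x_j$ lies in $\mu_j\mathcal C$, and the coefficient of $\tilde x_i$ is nonzero by (102). Since $i\notin K$, condition (2) shows that $w_\pi\notin\operatorname{span}\{\tilde x_j:j\in K\}$.

A real vector space is not a finite union of proper subspaces. So there is $u\in\mathbb R^{d+1}$ such that, writing $u_j=\langle u,\tilde x_j\rangle$,
$$u_j=0\ \text{ for }j\in K,\qquad\langle u,w_\pi\rangle\ne0\ \text{ for every path }\pi\text{ of length }L.\tag{104}$$

**Step 3: The relation to be propagated.** For $1\le\ell\le L+1$ and a path $\pi$ of length $\ell-1$, define
$$C_\pi=\sum_ju_j\lambda_j(\pi)\beta_j^{(\ell)},\qquad\Gamma^{(\ell)}=\operatorname{span}\{\gamma_g^{(\ell)}:g\text{ a kink of }x_i\text{ in layer }\ell\text{ or above}\}.$$
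Both depend only on the weight matrices above layer $\ell$. Consider the statement

> $(R_\ell)$: at every point of $M$ there is a path $\pi$ of length $\ell-1$ with $C_\pi\in\Gamma^{(\ell)}$.

The statement $(R_1)$ is true. Indeed, let $a\perp\Gamma^{(1)}$. The derivative of a frozen kink $\bar g$ of $x_j$ along $a\otimes u$ is $u_j\langle\gamma_g^{(1)},a\rangle$. This vanishes for $j=i$ by the choice of $a$, for $j\in K$ by (104), and for all other $j$ by the definition of $K$. So $a\otimes u\in T_{E(0)}$, and Lemma 102(a) gives $\langle C_\emptyset,a\rangle=0$.

The statement $(R_{L+1})$ is false. By (102), every vector of $\Gamma^{(L+1)}$ has $r$th coordinate zero, whereas $(C_\pi)_r=\langle u,w_\pi\rangle\ne0$.

It remains to prove that $(R_\ell)$ implies $(R_{\ell+1})$ for $\ell\in[L]$. Fix $\omega\in M$. We treat the two alternatives in (103) separately.

**Step 4: The case $t_{>\ell}<|A_\ell|$.** Put $n=|A_\ell|$ and $E=E(\ell,A_\ell)$. Let $S$ be the projection of $T_E(\omega)$ onto the weight coordinates. By Lemma 103(b), (100) and (103),
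$$\operatorname{codim}S<n.\tag{105}$$

Moving along $E$ changes neither $\Gamma^{(\ell+1)}$ nor the vectors $C_{\pi k}$, where $\pi k$ denotes a path $\pi$ of length $\ell-1$ extended by $k\in A_\ell$. Let $\xi_1,\dots,\xi_q$ be a basis of $\Gamma^{(\ell+1)}$. Then $q+1\le t_{>\ell}+1\le n$.

For a matrix $X$ with columns $X_k\in\mathbb R^{d_{\ell+1}}$ $(k\in A_\ell)$, let $\Phi_\pi(X)$ be the $(q+1)\times n$ matrix whose $k$th column is
$$\big(\langle C_{\pi k},X_k\rangle,\ \lambda_{i,k}^{(\ell)}\langle\xi_1,X_k\rangle,\ \dots,\ \lambda_{i,k}^{(\ell)}\langle\xi_q,X_k\rangle\big)^T.\tag{106}$$
The map $\Phi_\pi$ is linear.

Suppose $X$ consists of the columns of $W^{(\ell+1)}$ indexed by $A_\ell$, at a point of $\omega+E$. By (101), the first row of $\Phi_\pi(X)$ is the restriction of $C_\pi$ to the coordinates $A_\ell$. The other rows span the restriction of $\Gamma^{(\ell)}$, because the kinks of $x_i$ in layer $\ell$ contribute only vectors $e_k$ with $k\notin A_\ell$. Therefore $C_\pi\in\Gamma^{(\ell)}$ implies
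$$Q_\pi(X):=\det\big(\Phi_\pi(X)\Phi_\pi(X)^T\big)=0.$$

Let $X_0$ be the value of $X$ at $\omega$. Every small $\Delta\in S$ lifts to a small vector of $T_E(\omega)$. By Lemma 102(a) and $(R_\ell)$, the polynomial $\prod_\pi Q_\pi(X_0+\Delta)$ therefore vanishes for all small $\Delta\in S$. One of its factors must vanish identically on $S$. Fix the corresponding $\pi$.

The polynomial $Q_\pi$ is homogeneous. Replacing $\Delta$ by $t\Delta$ and letting $t\to\infty$ gives $Q_\pi(\Delta)=0$ for all $\Delta\in S$. Thus no matrix in $\Phi_\pi(S)$ has rank $q+1$, and Lemma 104 gives $\operatorname{codim}\Phi_\pi(S)\ge n$.

A surjective linear map cannot increase codimension. By (105), $\Phi_\pi$ is therefore not surjective. It acts column by column, so for some $k$ the map sending $X_k$ to the vector (106) is not surjective. Since $\lambda_{i,k}^{(\ell)}\ne0$ and the $\xi$'s are independent, this means $C_{\pi k}\in\Gamma^{(\ell+1)}$, as required.

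**Step 5: The case $t_{>\ell}=m$.** Now all $m$ kinks of $x_i$ lie above layer $\ell$. By Lemma 103(a), they have independent differentials with respect to the biases above layer $\ell$. These biases belong to each of the blocks $E(0),\dots,E(\ell)$. So by (100), at every point of $M$ each of the spaces $T_{E(0)},\dots,T_{E(\ell)}$ is cut out by the kinks of $x_i$ alone.

Write $\theta_h=(W^{(h)},b^{(h)})$ for $h\le\ell$. Any small change of $\theta_h$ can thus be completed to a vector of $T_{E(h-1)}$ by a small change of the biases above layer $\ell$. Make such moves for $h=1,\dots,\ell$ in turn. By Lemma 102(a) we remain in $M$. The weights above layer $\ell$ do not change, so neither do $\Gamma^{(\ell+1)}$ and the $\beta_j^{(\ell+1)}$.

Let $\Theta$ be the set of values of $\theta=(\theta_1,\dots,\theta_\ell)$ reached in this way. For each admissible choice of $\theta_1,\dots,\theta_{h-1}$, the variable $\theta_h$ ranges over a nonempty open set. Comparing coefficients, first in $\theta_\ell$, then in $\theta_{\ell-1}$, and so on, shows that any polynomial vanishing on $\Theta$ is zero.

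Let $\pi=(k_1,\dots,k_\ell)$ be any path, and let $a\perp\Gamma^{(\ell+1)}$. At each point reached, adding $ae_{k_\ell}^T$ to $W^{(\ell+1)}$ preserves the frozen kinks of $x_i$. This direction therefore lies in $T_{E(\ell)}$, and Lemma 102(a) gives
$$\sum_j\langle\beta_j^{(\ell+1)},a\rangle\,\bar x_{j,k_\ell}^{(\ell)}(\theta)=0\tag{107}$$
for all $\theta\in\Theta$. Being polynomial, this identity holds for every $\theta$.

Choose $\theta$ so that row $k_1$ of $(W^{(1)}\ \ b^{(1)})$ is $u^T$, the entries $W^{(h)}_{k_hk_{h-1}}$ equal $1$ for $2\le h\le\ell$, and all other entries are zero. Then $\bar x_{j,k_\ell}^{(\ell)}=u_j\lambda_j(\pi)$, and (107) reads $\langle C_\pi,a\rangle=0$. Hence $C_\pi\in\Gamma^{(\ell+1)}$.

Steps 4 and 5 carry $(R_1)$ to $(R_{L+1})$, which is false. This contradiction refutes (100). ∎

**Proof of Theorem 2.** Let $\omega\in\mathcal B_m$. In a small neighborhood of $\omega$, the nonzero gates keep their signs. In this neighborhood unsolved points remain unsolved, live neurons remain live, and every kink is also a kink at $\omega$.

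By Lemma 101 and Theorem 100, there are points $\omega'$ of patches, arbitrarily close to $\omega$ and with the same loss, such that $\rho_E(\omega')\ge m+1$ for some block $E$. Such a point has at least $m+1$ kinks, which proves part 1. It is $(m+1)$-sharp by Lemma 102(b), which proves part 2.

If $\omega$ lay in the closure of a flat cell, then nearby points of that cell would belong to $\mathcal B_m$ and have no kinks. This contradicts part 1. Together with Theorem 1, it proves part 3.

For the dimension bound, take any signature and any $m+1$ of its frozen gates. The set on which these polynomials vanish and have independent differentials is either empty or a semialgebraic manifold of dimension $p-m-1$. Let $Z$ be the finite union of all these sets. The points $\omega'$ above lie in $Z$, so $\mathcal B_m\subset\overline Z$. A semialgebraic set and its closure have the same dimension (Bochnak et al., 1998, Proposition 2.8.2). Hence $\dim\mathcal B_m\le p-m-1$. ∎

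**Proof of Corollaries 1 and 2.** In Corollary 1, every local minimum of positive loss belongs to $\mathcal B_m$. For the first claim of Corollary 2, apply part 1 of Theorem 2 with $m=\max(\kappa,1)$. For the second, apply part 3 with $m=1$. ∎

## Proofs for Section 4: Optimality and Exact Dimension

Throughout this section we choose the hidden biases so large that all hidden gates are positive, unless stated otherwise. The network then acts affinely on the data, and it continues to do so for nearby parameters.

**Proof of Theorem 3.** Take $N=m+2$ and $\mu_j=1/N$. Give $x_1,\dots,x_{m+1}$ the label $+1$ and $x_N$ the label $-1$. Choose the inputs so that, after projection onto the first $m$ coordinates, the positive points are the vertices of a simplex with $x_N$ in its interior. This is an open condition, so by Lemma 1 the data can be chosen $d$-generic.

Pick $\ell\in\{0,\dots,L\}$ with $d_\ell=m$, and define $\omega_0$ as follows.

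- Layers $1,\dots,\ell$ copy the first $m$ input coordinates, up to translation.
- $W^{(\ell+1)}=0$.
- Each later weight matrix has $(1,1)$ entry equal to $1$ and all other entries zero.
- The output bias makes every output equal to $1$.

Near $\omega_0$, the outputs are $f_j=\langle v,x_j^{(\ell)}\rangle+c$, where $(v,c)\in\mathbb R^{m+1}$ is a polynomial function of $\omega$. Varying the first row of $W^{(\ell+1)}$ and the output bias shows that this function is a submersion near $\omega_0$.

The positive features remain affinely independent. Also $x_N^{(\ell)}=\sum_{j\le m+1}\vartheta_jx_j^{(\ell)}$, with coefficients $\vartheta_j=\vartheta_j(\omega)\in(0,1)$ that sum to one. Consequently
$$N\mathcal L=2+\sum_{j\le m+1}\big[\sigma_0(1-f_j)+\vartheta_j(f_j-1)\big].\tag{108}$$
Each bracket is zero if $f_j=1$ and positive otherwise. Near $\omega_0$, the minimizers therefore form the manifold $\{v=0,\ c=1\}$, which has codimension $m+1$.

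On this manifold $x_N$ is unsolved and all neurons are live. The kinks are exactly the output gates of the $m+1$ positive points. Every subspace of dimension $m+2$ contains a nonzero vector $\delta$ tangent to the manifold at a given point $\omega$. Since $\mathcal L$ is locally Lipschitz, $\mathcal L(\omega+t\delta)-\mathcal L(\omega)=o(t)$. So no point of the manifold is $(m+2)$-sharp.

Finally, let $\alpha<1$ and $d\ge2$. If $d>m$, the $N\le d+1$ inputs are affinely independent. An affine function then fits the labels, and a chain of single neurons computes it on the data.

If $d=m$, then $d_1\ge2$. Choose an affine function $\phi$ that vanishes at $x_N$ and at no other input. Two first-layer neurons compute $\sigma_\alpha(\phi)$ and $\sigma_\alpha(-\phi)$, whose sum is $(1-\alpha)|\phi|$. The remaining layers can output $-1+C|\phi|$, which has zero loss for large $C$. In both cases the minima above are not global. ∎

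**Proof of Theorem 4.** Corollary 1 gives the upper bound.

For the lower bound, the loss of the affine predictor $\langle v,x\rangle+c$ is a nonnegative, convex, piecewise affine function of $(v,c)$. It attains its minimum at some $(v_*,c_*)$, and this minimum is positive by hypothesis. Realize this predictor by taking $v_*^T$ as the first row of $W^{(1)}$, passing the first neuron forward with weight one, and adjusting the output bias.

Near these parameters, the network agrees on the data with an affine predictor $(v(\omega),c(\omega))$. The map $\omega\mapsto(v,c)$ is a submersion there. Its fiber over $(v_*,c_*)$ is locally a manifold of dimension $p-d-1$, and it consists of local minima of positive loss. ∎

**A point of $\mathcal B_m$ that is not 2-sharp.** Take $L=1$, $d=d_1=m$, and the data from the proof of Theorem 3. Set $W^{(1)}=0$, $W^{(2)}=0$, $b^{(1)}=\mathbf 1$ and $b^{(2)}=1$. Formula (108), with $\ell=0$, shows that this is a local minimum in $\mathcal B_m$. Under a perturbation $\delta$, every output equals
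$$1+\delta b^{(2)}+\delta W^{(2)}\mathbf 1+O(\|\delta\|^2).$$
The loss therefore changes by $O(\|\delta\|^2)$ on a hyperplane, and every two-dimensional subspace contains a nonzero vector of that hyperplane.
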